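# Sharp Length Bound for the Singular Set of Curvature-Constrained Vector Fields Among Smooth, Well-Separated Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curvature-constrained vector field (CVF) guides a nonholonomic robot with minimum turning radius $\rho$ to a limit cycle, and in free space it needs only one singular point. In this paper, we ask how large the singular set must be when obstacles are present. We consider planar fields that depend on position only, point inward on a large circle, and lead almost every free position to a limit cycle enclosing no obstacle. First, we prove that $m$ obstacles with $C^1$ boundaries, at least $7\rho$ apart, force a singular set of length at least $(\sqrt3-1)m\rho$, however small they are. For discs of radius $a\ge\rho$, at least $7a$ apart, the bound rises to $m(\sqrt{a^2+2a\rho}-a)$. Next, for convex obstacles of positive boundary curvature that are far enough from each other and from the target, we construct a CVF with one straight discontinuity per obstacle, each shorter than $\rho$. The construction shows that both bounds are sharp.

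## I. Introduction

Vector fields (VFs) serve as feedback motion plans by prescribing a heading at each position. A car or a fixed-wing aircraft can follow such a plan only if the integral curves respect its minimum turning radius $\rho$. The plan gives no usable heading on its singular set, where the field vanishes or jumps, so this set should be small.

In free space, the singular set can be a single point. Qiao *et al.* [1] blend a source, a vortex and a sink into a curvature-constrained vector field (CVF). All its integral curves converge to a circle through the target configuration, and only the center of the circle is singular. Pothen and Ratnoo [2] give an earlier curvature-bounded field for circling a target, and Xiao *et al.* [3] obtain finite-time convergence.

Without the curvature constraint, the effect of obstacles is also understood. Koditschek and Rimon [4] show that a navigation function needs one saddle point per obstacle. Yao *et al.* [5] study the corresponding singular points in path following, and Huber *et al.* [6] design fields with a single saddle on each obstacle boundary. However, integral curves passing near a saddle turn arbitrarily sharply.

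Recent works approach the combination of obstacles and limited steering in several ways. Amiri and LaValle [7] reduce the bending of cell-based feedback plans. The method of [8] deforms an obstacle-avoiding field to match the initial heading, with no prescribed turning radius. The field of [9] takes the turning radius into account, but depends on the robot's heading and switches with it. To our knowledge, the following question has not been addressed: *if the field depends on position only, as in [1], what replaces the saddle, and how small can it be?*

The question has two difficulties. On the one hand, index theory counts singularities but does not measure them. The singular set may have infinitely many components, and one component may serve several obstacles. On the other hand, steering the incoming flow around an obstacle is not enough. Positions directly in front of the obstacle need escape routes too, and these routes cannot cross the incoming flow.

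The theoretical contributions are as follows.

- We prove that finitely many singular points never suffice once there is an obstacle with $C^1$ boundary outside the limit cycle. Here the field is required to converge almost globally and to point inward on a large circle. If the obstacles are at least $7\rho$ apart, each costs a length of at least $(\sqrt3-1)\rho$, and larger well-separated discs cost more. The singular set may be any compact set.
- For well-separated convex obstacles of positive boundary curvature, away from the target, we modify the CVF of [1] near each obstacle. The new field is $C^1$ except at the original singular point and on one straight slit per obstacle.
- We obtain the exact infimum of the length for equal discs, and for convex obstacles of boundary curvature at least $1/\rho$, under the same separation condition.

Section II formulates the problem. Section III gives the lower bound, and Section IV gives the construction and the exact values. Section V concludes the paper. The proofs are in the appendices.

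## II. Kinematic Model and Problem Statement

### A. Modeling of Kinematics and Constraints

The robot obeys

$$\dot x=v_x\cos\theta,\qquad \dot y=v_x\sin\theta,\qquad \dot\theta=\omega,\qquad |\omega|\le v_x/\rho. \tag{1}$$

Accordingly, a unit-speed curve is *feasible* if its unit tangent is $1/\rho$-Lipschitz. The integral curves of a unit field $\mathbf T=(\cos\theta,\sin\theta)$ have signed curvature $\kappa_{\mathbf T}=\langle\nabla\theta,\mathbf T\rangle$. If they are feasible, a robot aligned with $\mathbf T$ follows them under the input $\omega=v_x\kappa_{\mathbf T}$.

We use the following facts from [1, Thms. 1, 2]. Let $r_{i+1}-r_i\ge3\rho$ and $r_i\ge r_{i+1}/2$ for $i=1,2$. There is a unit field $\mathbf T_0$, of class $C^1$ except at one point $p_\delta$, whose integral curves are feasible and converge to the limit cycle $\|p-p_\delta\|=r_2$. For $\|p-p_\delta\|\ge r_3$, it points straight at $p_\delta$.

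We write $B(p,r)$ for an open disc, $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between vectors, and $\mathcal H^1$ for length, i.e., one-dimensional Hausdorff measure.

### B. Problem Formulation

The *obstacles* $\mathcal O_1,\dots,\mathcal O_m$ are disjoint compact sets, each bounded by a regular $C^1$ Jordan curve. Their union is $\mathcal O$. They lie outside a Jordan curve $\Gamma$, the target limit cycle.

**Definition 1.** A *navigating CVF* consists of a compact *singular set* $\Sigma$ and a locally Lipschitz unit field $\mathbf T$ on $\mathcal U=\mathbb R^2\setminus(\mathcal O\cup\Sigma)$ such that:

1. all integral curves are feasible;
2. $\Gamma\subset\mathcal U$ is a closed integral curve, and almost every point of $\mathcal U$ is *convergent*, meaning that its forward integral curve stays in $\mathcal U$ for all time and converges to $\Gamma$;
3. $\mathbf T$ points strictly inward along some circle enclosing $\mathcal O\cup\Sigma\cup\Gamma$.

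For $m=0$, the field $\mathbf T_0$ is a navigating CVF with $\Sigma=\{p_\delta\}$. Our problem is to find the infimum of $\mathcal H^1(\Sigma)$ for $m\ge1$. The answer involves

$$\ell(b)=\sqrt{b^2+2b\rho}-b,\qquad b\ge\rho. \tag{2}$$

This function increases from $\ell(\rho)=(\sqrt3-1)\rho$ towards $\rho$.

For $b>\rho$, an obstacle is called *$b$-thick* if it is a union of closed discs of radius $b$. By convention, **every obstacle is $\rho$-thick**, whatever its size.

## III. Lower Bound on the Singular Set

In this section, we show that negative index produces narrow gates through which the flow meets the singular set. The curvature constraint keeps these gates away from one another and from the obstacles, and the singular set has to span the distance.

Fix a navigating CVF with $\mathcal H^1(\Sigma)<\infty$, and put $\mathcal X=\mathcal O\cup\Sigma$. The lemmas are stated for $\rho=1$. We begin with elementary estimates of the type used by Schwarz and Dubins [10].

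**Lemma 1.** *Let $\zeta$ be a feasible curve along which $r(s)=\|\zeta(s)-\zeta(0)\|<2$.*

1. *The function $r$ is strictly increasing, $s<\pi$, and $r(s)\ge2\sin(s/2)$. Moreover, $\angle(\zeta(s)-\zeta(0),\dot\zeta(0))\le\arcsin(r(s)/2)$.*
2. *If $n$ is a unit vector with $\langle\dot\zeta(0),n\rangle\le0$, then $\zeta$ avoids $B(\zeta(0)+n,1)$.*
3. *If $\|\zeta(0)-c\|=d<1$ and $\|\zeta(s)-c\|=1$, then $\angle(\zeta(s)-c,\dot\zeta(0))\le\pi/2-(1-d)/2$.*

*Proof:* See Appendix A. ∎

For an open Jordan domain $Q$ with $\partial Q\subset\mathcal U$, let $\operatorname{ind}Q$ be the winding number of $\mathbf T$ along $\partial Q$. A path *through* $Q$ lies in $Q$ except possibly for its endpoints.

**Definition 2.** Let $0<\eta\le1/20$. An *$\eta$-gate* of $Q$ is a polygonal arc $e\subset\partial Q$ such that:

- (G1) $e$ has diameter at most $\eta$, and any two values of $\mathbf T$ on $e$ make an angle of at most $\eta$;
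- (G2) $\mathbf T$ crosses $e$ into $Q$, and $\angle(q-q',\mathbf T(q''))>3\eta$ for all $q,q',q''\in e$ with $q\ne q'$;
- (G3) both endpoints of $e$ are convergent, and their forward integral curves never meet $Q$.

On each gate we fix a point that is neither an endpoint nor a vertex, and call it the *center*.

A *block* is a polygonal Jordan domain $D$, with closure outside $\Gamma$ and $\partial D\subset\mathcal U$, whose closed edges are all transversal to $\mathbf T$. Transversality can be achieved by an arbitrarily small change: subdivide the polygon finely, and replace each piece nearly parallel to $\mathbf T$ by the two legs of a flat isosceles triangle. The next lemma adapts Poincaré's count of boundary tangencies [11, Ch. VII].

**Lemma 2.** *Let $D$ be a block. For all sufficiently small $\eta$, finitely many disjoint arcs of integral curves cut $D$ into Jordan domains, called cells, with the following property. Each cell $Q$ that meets $\mathcal X$ has at least $1-\operatorname{ind}Q$ disjoint $\eta$-gates, all lying on $\partial D$.*

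*Proof:* See Appendix B. ∎

The sharp constants come from the following two estimates.

**Lemma 3.** *Let $Q$ be a Jordan domain with $\partial Q\subset\mathcal U$.*

1. *No path through $Q$ between the centers of two disjoint $\eta$-gates lies in a closed disc of radius $1-4\eta$.*
2. *Let $b\ge1$ and $0<\ell'<\ell(b)$. If $\eta$ is small enough, depending only on $b$ and $\ell'$, then no path through $Q$ from the center $p$ of an $\eta$-gate to a $b$-thick obstacle lies in $\overline B(p,\ell')$.*

*Proof:* See Appendix C. ∎

To turn these distances into length of $\Sigma$, we place the gates next to $\mathcal X$.

**Lemma 4.** *Let $Z$ be a component of $\mathcal X$ outside $\Gamma$, and let $0<\varepsilon\le1/10$. There is a block $D\supset Z$, with closure in the $\varepsilon$-neighborhood of $Z$, such that the following holds when $D$ is cut as in Lemma 2. The center $p$ of each gate of the cell $Q\supset Z$ is joined to $Z$ by a path through $Q$ inside $B(p,3\varepsilon)$.*

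*Proof:* See Appendix D. ∎

**Theorem 1 (Length of the Singular Set).** *Consider a navigating CVF whose singular set has finite length, and let $b\ge\rho$. Let $\Omega$ be a bounded domain outside $\Gamma$, bounded by finitely many disjoint $C^1$ Jordan curves in $\mathcal U$. Let $j$ be the total winding number of $\mathbf T$ along its positively oriented boundary. If $\Omega$ contains exactly $m_\Omega$ obstacles, all $b$-thick and at least $7b$ apart, then*

$$\mathcal H^1(\Sigma\cap\Omega)\ge(m_\Omega-j)\,\ell(b). \tag{3}$$

*In particular, if all $m$ obstacles are $b$-thick and at least $7b$ apart, then*

$$\mathcal H^1(\Sigma)\ge m\,\ell(b)\ge(\sqrt3-1)\,m\rho. \tag{4}$$

*Without any separation assumption, $\mathcal H^1(\Sigma)>0$ whenever $m\ge1$.*

*Proof:* See Appendix E. ∎

**Remark 1.** The number $m_\Omega-j$ is the lower bound on the number of saddles given by index theory, as in [4]. Inequality (3) charges a length $\ell(b)$ for each of them. Singular arcs also occur in distance functions around obstacles [12], where they result from length minimization. Theorem 1 assumes no optimality of the integral curves.

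**Remark 2.** The quantity $\sqrt{a^2+2a\rho}-a$ is familiar from turning-circle tests such as the one in [9]. It is the last distance at which a robot aimed at the center of a disc of radius $a$ can turn away. It tends to zero with $a$, whereas (4) does not. The reason is that a curve leaving a smooth boundary point cannot at first enter the disc of radius $\rho$ tangent there on the obstacle's side. The incoming flow cannot cross such curves, so even a tiny obstacle acts like a disc of radius $\rho$. This uses both the smoothness of the boundary and convergence from almost every position near it.

## IV. Curvature-Constrained Vector Field with Slits

In this section, we first steer a uniform flow around one obstacle, and then insert the result into $\mathbf T_0$.

### A. One Obstacle in a Uniform Flow

Let $K$ be a convex obstacle with $C^2$ boundary of curvature at least $1/b$, where $b\ge\rho$. Let $z$ be its leftmost point, and let the flow have direction $(1,0)$.

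Fix a small $\delta>0$, put $\beta=b/\rho$, and take $(1+\delta)\rho$ as the unit of length. Then $\partial K$ has curvature greater than $1/\beta$, and feasibility means curvature at most $1+\delta$. Choose $\phi$ slightly larger than $\arccos\frac1{1+\beta}$, so that $\beta\cos\phi<1-\cos\phi$. Place the origin so that $z=(\beta\sin\phi-\beta,0)$. Let $S$ be the segment from $(-\sin\phi,0)$ to $z$, and let $\Delta$ be the closed disc of radius $\beta$ centered at $(\beta\sin\phi,0)$.

We describe the field for $y>0$. For $k\in[-1/\beta,1]$, let $h(k)$ be the affine function with $h(-1/\beta)=\beta\cos\phi$ and $h(1)=1-\cos\phi$. Let $C_k$ be the arc of constant curvature $k$ that starts on the $x$-axis and arrives at $(0,h(k))$ with heading $\phi$. Its heading satisfies

$$\sin\theta=\sin\phi+kx,\qquad \cos\theta=\cos\phi+k\,(h(k)-y). \tag{5}$$

The arc $C_1$ leaves the tip of $S$ horizontally, and $C_{-1/\beta}$ leaves $z$ along $\partial\Delta$. The other arcs fill the region between them and lead it out through a narrow opening on $x=0$. This defines a function $k(x,y)$ on that region. We extend it to the quadrant $x\le0<y$ by $-1/\beta$ in $\Delta$ and by $1$ elsewhere. Set

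$$u=\begin{cases}\max\{\sin\phi+k(x,y)\,x,\,0\},&x\le0,\\ \max\{\sin\phi-x/(2\beta),\,0\},&x\ge0,\end{cases}\qquad \chi=\begin{cases}1,&y\le\beta,\\ \cos\frac{y-\beta}{2\beta},&\beta\le y\le(1+\pi)\beta,\\ 0,&y\ge(1+\pi)\beta.\end{cases} \tag{6}$$

To close the flow behind $K$, we hide a source inside it. Choose a point $c$ above the axis such that the vertical segment from $c$ to the axis lies in the interior of $K$. With $\arg\in(-\pi/2,3\pi/2)$, define

$$\theta_0=\arcsin(\chi u),\qquad \theta_1(p)=\max\{\arg(p-c),0\},\qquad \theta=\min\{\theta_0,\theta_1\}. \tag{7}$$

For $y<0$, we apply the same construction to the mirror image of $K$ and reflect back. Smoothing then gives the following result, stated in the original units.

**Theorem 2 (Slit Field).** *Let $K$, $b$ and $z$ be as above, with $z$ on the $x$-axis. For every $\varepsilon>0$, there are a horizontal segment $S$ of length less than $\ell(b)+\varepsilon$ with right endpoint $z$, and a smooth heading $\theta$ on $\mathbb R^2\setminus(K\cup S)$, such that:*

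1. *the integral curves of $(\cos\theta,\sin\theta)$ are feasible;*
2. *$|\theta|<\pi/2$ and $y\theta\ge0$ everywhere, and $\theta=0$ outside a compact subset of $B(z,5b)$;*
3. *the only integral curve that reaches $K\cup S$ in forward time is the half-line ending at the tip of $S$.*

*Proof:* See Appendix F. ∎

### B. Convergence and Exact Values

Let $\Gamma$ be the limit cycle of $\mathbf T_0$. Suppose that each $\mathcal O_i$ is convex, with $C^2$ boundary of curvature at least $1/b_i$, where $b_i\ge\rho$. Let $z_i$ be its farthest point from $p_\delta$, and put $B_i=B(z_i,10b_i)$. We assume

$$\overline B_i\cap\overline B_{i'}=\emptyset\quad(i\ne i'),\qquad \|z_i-p_\delta\|\ge r_3+20b_i. \tag{8}$$

**Theorem 3 (Convergence Among Obstacles).** *Under these assumptions, for every $\varepsilon>0$ there is a $C^1$ navigating CVF that equals $\mathbf T_0$ outside the discs $B_i$. Its singular set consists of $p_\delta$ and $m$ segments, the $i$-th of length less than $\ell(b_i)+\varepsilon$. All integral curves converge to $\Gamma$, except for the $m$ curves that end at the tips of the segments.*

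*Proof:* See Appendix G. ∎

**Theorem 4 (Exact Values).** *Under the assumptions of Theorem 3, the following hold.*

1. *If $b_i=\rho$ for all $i$, the infimum of $\mathcal H^1(\Sigma)$ over all navigating CVFs is $(\sqrt3-1)m\rho$. This includes discs of any radii up to $\rho$.*
2. *If the obstacles are discs of common radius $b_i=a\ge\rho$, the infimum is $m(\sqrt{a^2+2a\rho}-a)$.*
3. *If the obstacles are discs of radii $a_i$ and $b_i=\max\{a_i,\rho\}$, the infimum over the navigating CVFs that coincide with $\mathbf T_0$ outside the discs $B_i$ is $\sum_i\ell(b_i)$.*

*Proof:* See Appendix H. ∎

**Remark 3.** Table I evaluates Theorem 4 for the two turning radii used in the experiments of [1]. The length is governed mainly by the robot and only weakly by the obstacle.

**Table I.** Infimum of the singular length per disc of radius $a$.

| Robot | $a\le\rho$ | $a=5\rho$ | $a\to\infty$ |
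|---|---|---|---|
| Ground vehicle, $\rho=0.6$ m | 0.44 m | 0.55 m | 0.60 m |
| Fixed-wing aircraft, $\rho=30$ m | 21.96 m | 27.48 m | 30.00 m |

## V. Conclusions

For the position-only fields of Definition 1, the curvature constraint replaces the classical saddle by a singular set of positive length. Each well-separated smooth obstacle costs at least $(\sqrt3-1)\rho$. For equal discs placed as in (8), one straight slit per disc approaches the optimum. Our results concern the field and a robot aligned with it. We have not treated collision avoidance under an initial heading error, and the exact infimum for general shapes or closely packed obstacles remains open.

## Appendix A: Proof of Lemma 1

Let $\kappa$ be the signed curvature, and let $\alpha$ be the angle from the chord $\zeta(s)-\zeta(0)$ to $\dot\zeta(s)$. Then $\dot r=\cos\alpha$, which is positive for small $s$. Almost everywhere,

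$$\frac{d}{ds}(r\sin\alpha)=\frac{d}{ds}\det(\zeta-\zeta(0),\dot\zeta)=\kappa r\dot r.$$

As long as $\dot r>0$, integration gives $|\sin\alpha|\le r/2$. Hence $\dot r\ge\sqrt{1-r^2/4}$, so $\dot r$ stays positive and $s\le2\arcsin(r/2)$. The polar angle $\varphi$ of the chord satisfies $|d\varphi/dr|=|\tan\alpha|/r\le(4-r^2)^{-1/2}$. Integrating proves part 1.

In part 2, the chord makes an angle of at least $\pi/2-\arcsin(r/2)$ with $n$. Thus $\langle\zeta-\zeta(0),n\rangle\le r^2/2$, which is the claim.

In part 3, the law of cosines and $r\le1+d$ give

$$\cos\angle(\zeta(s)-c,\zeta(s)-\zeta(0))=\frac{1+r^2-d^2}{2r}\ge\frac r2+\frac{1-d}2.$$

This angle is therefore at most $\arccos(r/2)-(1-d)/2$. Adding the angle bound of part 1 completes the proof. ∎

## Appendix B: Proof of Lemma 2

*1) Cutting.* Each edge of $D$ is an entry edge or an exit edge. By Fubini's theorem in flow boxes, almost every point of an edge is convergent. Only countably many points of $\partial D$ flow into a vertex. We can therefore choose finitely many convergent points on the entry edges, as densely as we wish, whose forward integral curves avoid all vertices.

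These curves converge to $\Gamma$, so they meet $\overline D$ in finitely many disjoint arcs, which we call *cuts*. We use all these arcs, including those from later returns to $D$. They divide $D$ into Jordan domains, the cells.

We choose the points so densely that the pieces into which they divide the union of the entry edges satisfy (G1). We also choose a point very near each convex vertex where an entry edge meets an exit edge. Its cut separates off a small corner contained in $\mathcal U$. Hence a cell meeting $\mathcal X$ has no such vertex on its boundary.

*2) Counting.* Let $Q$ be a cell meeting $\mathcal X$. Traverse $\partial Q$ positively, turning the tangent continuously through the exterior angle at each corner. Let $\alpha$ be the angle from the tangent to $\mathbf T$. The tangent turns by $2\pi$ in total, so $\alpha$ changes by $2\pi(\operatorname{ind}Q-1)$. Consequently, $\alpha$ crosses intervals $(2\nu\pi,(2\nu+1)\pi)$, $\nu\in\mathbb Z$, from top to bottom at least $1-\operatorname{ind}Q$ times per circuit.

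We have $\sin\alpha>0$ on entry edges, $\sin\alpha<0$ on exit edges, and $\sin\alpha=0$ on cuts. At a corner, $\alpha$ changes by less than $\pi$, and it decreases only if the corner is convex. Each downward crossing thus corresponds to a maximal entry arc of $\partial Q$ with convex corners at both ends. By Step 1, these corners are starting points of cuts.

Such an arc satisfies (G3). It has no chosen point in its interior, so it satisfies (G1). For small $\eta$, it lies on one entry edge or on two adjacent entry edges. The angles in (G2) are then bounded below by a positive constant independent of $\eta$, so (G2) holds too. ∎

## Appendix C: Proof of Lemma 3

*1) The wedge of a gate.* Let $e$ be a gate with center $p$. Let $B\supset e$ be an open disc such that all points of $\overline B$ are at distance less than $2$ from both endpoints of $e$. Follow the integral curves from these endpoints until they first reach $\partial B$.

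Neither curve returns to $e$. Otherwise, by Lemma 1, a chord of $e$ would make an angle of at most $\arcsin(\eta/2)$ with $\mathbf T$, contrary to (G2). By uniqueness, the two curves are then disjoint. Together with $e$, they form a simple arc $\Lambda$ dividing $B$ into two domains. Let $W$ be the domain into which $\mathbf T$ points along $e$, and let $J$ be the arc $\overline W\cap\partial B$. An integral curve starting in $\overline W$ stays there for as long as it stays in $B$.

We claim that the ray $p-t\mathbf T(p)$, $t>0$, misses $\Lambda$. It misses $e$ by (G2). Suppose that a point $q=p-t\mathbf T(p)$ lies on the curve from an endpoint $p'$. Lemma 1 gives $\langle q-p',\mathbf T(p')\rangle>0$, so $t<2\eta$ and $\|q-p'\|<3\eta$. Applying Lemma 1 again, we obtain

$$\angle(p-p',\mathbf T(p))\le\angle(q-p',\mathbf T(p))\le\arcsin(3\eta/2)+\eta<3\eta,$$

contrary to (G2). The ray starts outside $W$, so the point where it meets $\partial B$ is not in $J$.

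*2) Two gates.* Suppose that a path as in part 1 lies in $\overline B(c,1-4\eta)$. Apply Step 1 in $B=B(c,1)$ to both gates $e_i$, with centers $p_i$, to obtain $\Lambda_i$, $W_i$ and $J_i$.

The endpoints of $e_i$ are within $1-3\eta$ of $c$. By part 3 of Lemma 1 and (G1), both ends of $J_i$ lie in the open semicircle $\langle q-c,\mathbf T(p_i)\rangle>0$. The backward ray meets $\partial B$ outside this semicircle. Hence all of $J_i$ lies in the semicircle, and $J_i$ is shorter than $\pi$.

The path leaves $p_1$ into $W_1$. By (G3), it does not meet $\Lambda_1$ again, and the relative interior of $e_2$ also misses $\Lambda_1$. Thus $p_2\in W_1$ and $e_2\subset\overline W_1$. Invariance gives $\Lambda_2\subset\overline W_1$, and symmetry gives $p_1\in W_2$.

The connected set $B\setminus\overline W_1$ misses $\Lambda_2$ and has $p_1$ in its closure, so it lies in $W_2$. Therefore $J_1\cup J_2=\partial B$. This is impossible for two arcs shorter than $\pi$.

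*3) A gate and an obstacle.* Choose coordinates with $p=0$ and $\mathbf T(p)=(1,0)$. Put

$$\phi=\arccos\frac1{1+b},\qquad R=2\sin\frac\phi2=\sqrt{\frac{2b}{1+b}}.$$

Then $1\le R<\sqrt2$ and $R\le b$. Apply Step 1 in $B=B(0,R)$.

A disc of radius $b$ centered at distance $d\in[b,b+\ell(b)]$ from $0$ covers an arc of $\partial B$ of half-angle $\psi(d)$, where

$$\cos\psi(d)=\frac{R^2+d^2-b^2}{2Rd}.$$

Since $R\le b$, the function $\psi$ is strictly decreasing. Substitution gives $\psi(b+\ell(b))=\phi/2$, and so $\psi_0:=\psi(b+\ell')>\phi/2$.

By Lemma 1 and (G1), the ends of $J$ have polar angles of modulus at most $\phi/2+O(\eta)$. By Step 1, $(-R,0)\notin J$. Thus, for small $\eta$,

$$J\subset\{q\in\partial B:\ |\arg q|<\psi_0\}. \tag{9}$$

Suppose that a path as in part 2 exists. It enters $W$ and cannot leave, so it ends at an obstacle point $z\in W$ with $\|z\|\le\ell'$.

If $b>1$, then $z$ lies in a closed disc $\Delta$ of radius $b$ inside the obstacle. The connected set $\Delta\cap B$ misses $\Lambda$, so it lies in $W$. Hence $J$ contains an arc of half-angle at least $\psi_0$, contrary to (9).

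If $b=1$, then $R=1$ and $2\cos\psi_0=1+\ell'$. Define $f(x,y)=x+\sqrt{1-y^2}$ on $\overline B$. We have $f(z)\le1+\ell'$, while (9) gives $f=2x>1+\ell'$ on $J$. The minimum $f_*$ of $f$ over $\overline W\cap\mathcal O$ is therefore attained at a point $z_*=(x_*,y_*)\in W$, and $0<f_*\le1+\ell'$. Since $\nabla f\ne0$, this point lies on $\partial\mathcal O$. The inner unit normal there is

$$n=\nabla f/\|\nabla f\|=\left(\sqrt{1-y_*^2},\,-y_*\right),\qquad\text{so that}\quad z_*+n=(f_*,0).$$

The set $\Sigma$ has zero area, so some sequence of convergent points of $W$ tends to $z_*$. By the Arzelà–Ascoli theorem, a subsequence of their integral curves converges in $C^1[0,\pi]$ to a feasible curve $\zeta$ starting at $z_*$. This curve avoids the interior of $\mathcal O$, so $\langle\dot\zeta(0),n\rangle\le0$. It stays in $\overline W$ until it first reaches $\partial B$, at a point $q=(x,y)\in J$. But

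$$\|q-(z_*+n)\|^2=1-f_*(2x-f_*)<1,$$

which contradicts part 2 of Lemma 1. ∎

## Appendix D: Proof of Lemma 4

*1) Two facts about $\mathcal X$.* A connected set has length at least its diameter. Hence only finitely many components of $\mathcal X$ exceed any given positive diameter.

Next, let $Y$ be a nonempty compact union of components of $\mathcal X$. Its complement is connected. Indeed, a component $V$ of $\mathbb R^2\setminus Y$ that misses $\Gamma$ has no convergent point, so $V\subset\mathcal X$. Then $\overline V$ is a connected subset of $\mathcal X$ meeting $Y$, which gives the contradiction $V\subset Y$. It follows that the $d$-neighborhoods of $Y$, with their holes filled, shrink to $Y$ as $d\to0$.

*2) The block.* Choose $\varepsilon'<\varepsilon/2$ so that the filled $\varepsilon'$-neighborhood of $Z$ lies within $\varepsilon/2$ of $Z$. Choose $d<\varepsilon'/4$ so that every other component of $\mathcal X$ at distance at most $2d$ from $Z$ has diameter less than $\varepsilon'/2$.

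Tile the plane by closed regular hexagons of diameter less than $d$. A *cluster* is a component of the union of the tiles meeting $\mathcal X$. For a fine tiling, each cluster at distance at most $2d$ from $Z$ either has diameter less than $\varepsilon'/2$ or lies in the $d$-neighborhood of $Z$. Otherwise, a Hausdorff limit of offending clusters would be a connected subset of $\mathcal X$ contradicting the choice of $d$.

Take the tiles meeting the $d$-neighborhood of $Z$, together with all clusters meeting those tiles. Their union is connected, and its boundary misses $\mathcal X$. Each of its points is joined to $Z$ inside the union by a path of diameter less than $\varepsilon'$. Fill the holes, take the interior, and make the boundary transversal. We obtain a block $D$ whose closure lies within $\varepsilon$ of $Z$. Every point of $\partial D$ is joined to $Z$ by a path through $D$ of diameter less than $\varepsilon$.

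*3) No long thin loops.* We claim that no Jordan domain $G\subset D\setminus Z$ is bounded by a feasible arc $\gamma$ of length at least $2$ and an arc of diameter at most $2\varepsilon$. The argument follows the proof of the Pestov–Ionin theorem, as presented in [13].

Suppose that $G$ exists. It contains no disc of radius greater than $\varepsilon$, because it misses $Z$ and lies within $\varepsilon$ of $Z$. Consider the largest open disc in $G$ tangent to $\gamma$ at $q=\gamma(1)$. Its radius is less than $1$, so by maximality it touches $\partial G$ at a second point $q'$. Since $\|q-\gamma(0)\|\ge2\sin\frac12>4\varepsilon$, the point $q'$ lies on $\gamma$.

Now $q'$ is inside an open unit disc tangent to $\gamma$ at $q$. By part 2 of Lemma 1, applied forward or backward, the subarc between $q$ and $q'$ has length at least $2$. In particular, $q'$ comes after $q$. This subarc and the segment $qq'$ bound a domain of the same kind as $G$, whose feasible arc is shorter by at least $1$. Repeating the step indefinitely is impossible, which proves the claim.

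*4) The path.* Join $p$ to $Z$ through $D$ by a simple polygonal path of diameter less than $\varepsilon$, transversal to the cuts. Each excursion of this path from $\overline Q$ starts and ends on the same cut. Together with a subarc of that cut, it bounds a domain in $D\setminus Z$.

By Step 3, the subarc has length less than $2$. By part 1 of Lemma 1, it then stays within $\varepsilon$ of its starting point. Replace each excursion by its subarc, and push the resulting path slightly off the cuts into $Q$. It lies in $B(p,3\varepsilon)$. ∎

## Appendix E: Proof of Theorem 1

Take $\rho=1$, write $\ell=\ell(b)$, and fix $\mu\in(0,1)$. Let $Z_1,\dots,Z_N$ be the components of $\mathcal X$ in $\Omega$ that contain an obstacle or have diameter at least $1/2$. Let $k_i$ be the number of obstacles in $Z_i$, so that $\sum_ik_i=m_\Omega$.

*1) Marked points.* Apply Lemmas 4 and 2 to each $Z_i$, first choosing $\varepsilon$ small and then $\eta$. We obtain cells $Q_i\supset Z_i$ with disjoint closures in $\Omega$. The cell $Q_i$ has $n_i=\max\{0,1-\operatorname{ind}Q_i\}$ disjoint gates. For each gate, mark the point where the path of Lemma 4 first meets $Z_i$.

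A path of length $L$ lies in a closed disc of radius $L/2$. Adding the paths of Lemma 4 and applying Lemma 3 therefore gives, for small $\varepsilon$ and $\eta$:

- (a) every path in $Z_i$ between the marks of two different gates has length at least $2\mu$;
- (b) every path in $Z_i$ from a mark to an obstacle has length at least $\mu\ell$.

*2) Index count.* The set $Y=(\mathcal X\cap\Omega)\setminus\bigcup_iQ_i$ is a compact union of components of diameter less than $1/2$. Take the tiles meeting $Y$ in a fine hexagonal tiling, and fill the holes. As in Appendix D, this covers $Y$ by finitely many blocks of diameter less than $3/4$. Their closures lie in $\Omega$ and are disjoint from each other and from all $\overline Q_i$.

Cut these blocks as in Lemma 2. By part 1 of Lemma 3, no resulting cell has two disjoint gates. Hence the cells that meet $\mathcal X$ have nonnegative index, and the others have index zero. Additivity of the winding number yields

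$$j\ge\sum_i\operatorname{ind}Q_i\ge\sum_i(1-n_i). \tag{10}$$

*3) Length of one component.* Dropping the subscript, we prove that

$$\mathcal H^1(Z\cap\Sigma)\ge\mu\ell\,(n+k-1). \tag{11}$$

We may assume $n+k\ge2$. The set $Z\setminus\operatorname{int}\mathcal O$ is compact, connected and of finite length. Every such set is arcwise connected [14, Ch. 3].

Call the marks and the obstacles in $Z$ *terminals*, and start with one terminal. Take an arc from the part already built to a missing terminal. Keep the subarc from its last contact with the built part to the next terminal it meets, and add that terminal. Repeat until none is missing. When each obstacle is contracted to a point, the result is a finite tree. Its edges lie in $\Sigma$ and have total length $L\le\mathcal H^1(Z\cap\Sigma)$. A closed tour of the tree has length $2L$ and visits every terminal.

If $k=0$, then (a) gives $2L\ge2\mu n$, and (11) follows because $\ell<1$.

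If $k\ge1$, split the tour into *runs* at its visits to obstacles, and assign each mark to one of its visits. By (a) and (b), a run with $t\ge1$ assigned marks has length at least

$$2\mu(\ell+t-1)\ge2\mu\ell t. \tag{12}$$

At least $k-1$ runs join different obstacles. We claim that each of these has length at least $2\mu\ell(t+1)$. If $t(1-\ell)\ge1$, this follows from the left side of (12). Otherwise, the identity $\ell^2+2b\ell=2b$ gives $t<1/(1-\ell)=1+2b+\ell$, and hence

$$2\ell(t+1)<4(b+\ell)\le4\sqrt3\,b<7b.$$

The claim then follows from the separation of the obstacles. Summing over the runs proves (11).

*4) Conclusion.* Summing (11) and using (10), we obtain $\mathcal H^1(\Sigma\cap\Omega)\ge\mu\ell(m_\Omega-j)$. Letting $\mu\to1$ proves (3).

For (4), let $\Omega$ be the region between $\Gamma$ and the circle in Definition 1. The field has winding number $1$ along both curves, so $j=0$.

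Finally, separation was used only for runs joining different obstacles. If $\mathcal H^1(\Sigma)=0$, there are no such runs. Then (4) holds with $b=\rho$, which is a contradiction for $m\ge1$. ∎

## Appendix F: Proof of Theorem 2

We use the units and notation of Section IV-A and work in $y>0$.

*1) The arcs.* Take $\phi$ so close to $\arccos\frac1{1+\beta}$ that the slope of $h$ satisfies $0<h'\le\beta^2\cos\phi$. For $k\ge0$, we have $kh(k)\le1-\cos\phi$. For $k=-t/\beta$ with $0<t\le1$,

$$|k|\,h(k)=t\cos\phi+h'\,t(1-t)/\beta^2\le\cos\phi.$$

By (5), the heading of $C_k$ therefore lies in $(0,\pi/2)$ for $0<y\le h(k)$. So $C_k$ does extend back to the axis, as the increasing graph

$$y=h(k)-\int_x^0g(\sin\phi+k\xi)\,d\xi,\qquad g(v)=\frac v{\sqrt{1-v^2}}.$$

The derivative of the right side with respect to $k$ is $h'+\int_x^0|\xi|\,g'(\sin\phi+k\xi)\,d\xi>0$. Thus, at each height, $C_k$ moves continuously and strictly to the left as $k$ increases. The arcs fill the region between $C_{-1/\beta}$ and $C_1$, and $k(x,y)$ is smooth there.

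Consequently, $u$ is locally Lipschitz and $0\le u<1$. The heading (7) is locally Lipschitz, with values in $[0,\pi/2)$, on the open set $H$ obtained by removing the vertical segment below $c$ from the upper half-plane.

*2) Curvature.* The field with heading $\theta_0$ has curvature

$$\partial_x(\sin\theta_0)+\tan\theta_0\,\partial_y(\sin\theta_0).$$

For $y<\beta$, this equals $k$, $0$ or $-1/(2\beta)$ almost everywhere. For $\beta<y<(1+\pi)\beta$, the function $u$ depends on $x$ only, and the curvature is $\chi u'+\chi'u\tan\theta_0$. The first term lies in $[-1/(2\beta),1]$. The second lies in $[-1/(2\beta),0]$, because

$$\chi'=-\frac{\sqrt{1-\chi^2}}{2\beta},\qquad \tan\theta_0\le\frac{\chi}{\sqrt{1-\chi^2}}.$$

For larger $y$, the field is constant. The field with heading $\theta_1$ has straight integral curves. Hence the field (7) has curvature of modulus at most $1$ almost everywhere.

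*3) The field points out of $K$.* Follow $\partial K\cap H$ clockwise from $z$. Its tangent angle $\tau$ decreases from $\pi/2$ and stays above $-\pi$. We must show that $\tau<\theta<\tau+\pi$.

Since $c$ is interior to $K$, we have $\tau<\arg(p-c)<\tau+\pi$ near $z$, and by continuity along the whole arc. The same bounds hold for $\theta_1$, because $\tau+\pi>0$. It remains to show that $\theta_0>\tau$, which is clear for $\tau<0$.

Let $\tau\ge0$, and write $z=(z_x,0)$. Integrating $dx=\cos\tau\,ds$ with $-d\tau/ds>1/\beta$ gives $x-z_x<\beta(1-\sin\tau)$. By Blaschke's rolling theorem [15, §24], a convex set of boundary curvature at least $1/\beta$ lies in every disc of radius $\beta$ tangent to it with the same inner normal. Hence $K\subset\Delta$, and

$$\sin\theta_0\ge\sin\phi-x/\beta=1-(x-z_x)/\beta>\sin\tau.$$

*4) Smoothing.* Let $\{\psi_i\}$ be a locally finite smooth partition of unity on $H$ with compact supports. Let $\theta^{(i)}$ be a mollification of $\theta$ with a nonnegative kernel of radius $s_i$, and put $\tilde\theta=\sum_i\psi_i\theta^{(i)}$. Then

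$$\nabla\tilde\theta=\sum_i\psi_i\nabla\theta^{(i)}+\sum_i(\theta^{(i)}-\theta)\nabla\psi_i.$$

On the support of $\psi_i$, the gradient $\nabla\theta^{(i)}$ stays bounded as $s_i\to0$, and $\theta^{(i)}-\theta=O(s_i)$. By Step 2, $|\langle\nabla\theta^{(i)},(\cos\theta,\sin\theta)\rangle|\le1+O(s_i)$ there. For small enough radii, the field with heading $\tilde\theta$ therefore has curvature at most $1+\delta$ in modulus. Also $0\le\tilde\theta<\pi/2$, and the strict inequalities of Step 3 persist.

The function $\theta$ vanishes near every point of the axis outside $K\cup S$. So does $\tilde\theta$, if $s_i$ is less than half the distance from the support of $\psi_i$ to the axis. The fields in the two half-planes thus join smoothly off $K\cup S$. This proves part 1.

*5) Remaining properties.* The support of $\theta$ lies in $-1\le x\le2\beta$, $|y|\le(1+\pi)\beta$, and hence within $4.7\beta$ of $z$. This gives part 2 for small $\delta$ and $s_i$.

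Along integral curves, $|y|$ is nondecreasing. A curve off the axis therefore never reaches $S$, and by Step 3 it never reaches $K$. On the axis, the field is horizontal. This proves part 3.

In the original units, $S$ has length $(1+\delta)\rho\,((1+\beta)\sin\phi-\beta)$. This tends to $\ell(b)$ as $\delta\to0$ and $\cos\phi\to1/(1+\beta)$. ∎

## Appendix G: Proof of Theorem 3

Near $\mathcal O_i$, use coordinates with origin $z_i$ and $\mathbf T_0(z_i)=(1,0)$. Then $z_i$ is the leftmost point of $\mathcal O_i$. By (8), the heading $\theta_*$ of $\mathbf T_0$ satisfies $|\theta_*|\le\pi/6$ and $\|\nabla\theta_*\|\le1/(10b_i)$ on $B_i$.

On $B(z_i,5b_i)$, use the field of Theorem 2. On the rest of $B_i$, use the heading $\lambda\theta_*$. Here $\lambda$ is smooth with values in $[0,1]$, equals $0$ near the inner circle and $1$ near the outer circle, and satisfies $\|\nabla\lambda\|\le1/(4b_i)$. The curvature on this annulus is at most $(1/10+\pi/24)/b_i<1/\rho$. The resulting field is $C^1$ and has feasible integral curves.

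In $\overline B_i$, the quantity $x+|y|$ grows along integral curves at a rate of at least $\cos\frac\pi6-\sin\frac\pi6>0$. So every curve leaves $\overline B_i$, except for the one ending at the tip of the slit.

Put $r=\|p-p_\delta\|$, and let $t_i$ be the length of a tangent segment from $p_\delta$ to $B_i$. On $\partial B_i$, the field points at $p_\delta$. Curves can thus enter $\overline B_i$ only where $r\ge t_i$, and leave only where $r\le t_i$. A passage through a disc does not increase $r$, and between passages $\dot r=-1$ until $r=r_3$. Hence each disc is visited at most once.

Every curve that does not end at a tip therefore reaches or starts in $r\le r_3$. There it follows $\mathbf T_0$ and converges to $\Gamma$. The $m$ exceptional curves have zero area, and the field points inward on large circles about $p_\delta$. All conditions of Definition 1 hold. ∎

## Appendix H: Proof of Theorem 4

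The upper bounds follow from Theorem 3. In parts 1 and 2, the numbers $b_i$ have a common value $b$. The obstacles are $b$-thick and have diameter at most $2b$, so by (8) they are more than $16b$ apart. Inequality (4) gives the lower bound.

In part 3, the field equals $\mathbf T_0$ on $\partial B_i$ and has winding number zero there. Apply (3) with $\Omega=B_i$, $m_\Omega=1$ and $b=b_i$, and sum over $i$. ∎

## References

[1] Y. Qiao, X. He, A. Zhuo, Z. Sun, W. Bao, and Z. Li, "Curvature-constrained vector field for motion planning of nonholonomic robots," arXiv:2504.02852, 2025.

[2] A. A. Pothen and A. Ratnoo, "Curvature-constrained Lyapunov vector field for standoff target tracking," *Journal of Guidance, Control, and Dynamics*, vol. 40, no. 10, pp. 2729–2736, 2017.

[3] Z. Xiao, S. Luo, Y. Lu, H. García de Marina, Z. Xu, C. Gong, Y. Wang, and W. Yao, "Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots," arXiv:2607.17542, 2026.

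[4] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, no. 4, pp. 412–442, 1990.

[5] W. Yao, B. Lin, B. D. O. Anderson, and M. Cao, "Guiding vector fields for following occluded paths," *IEEE Transactions on Automatic Control*, vol. 67, no. 8, pp. 4091–4106, 2022.

[6] L. Huber, J.-J. Slotine, and A. Billard, "Avoidance of concave obstacles through rotation of nonlinear dynamics," *IEEE Transactions on Robotics*, vol. 40, 2024.

[7] A. Amiri and S. M. LaValle, "Smooth feedback motion planning with reduced curvature," arXiv:2604.01614, 2026.

[8] Y. Qiao, X. He, A. Zhuo, Z. Sun, W. Bao, and Z. Li, "DIVAL: Diffeomorphic vector-field alignment for nonholonomic motion planning," arXiv:2611.14918, 2026.

[9] Z. Xiao, T. Teng, W. Yao, H. Zhang, X. Wang, and Y. Wang, "Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems," arXiv:2609.15266, 2026.

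[10] L. E. Dubins, "On plane curves with curvature," *Pacific Journal of Mathematics*, vol. 11, no. 2, pp. 471–481, 1961.

[11] P. Hartman, *Ordinary Differential Equations*. Wiley, 1964.

[12] P. Albano, P. Cannarsa, and C. Sinestrari, "Obstacles and singularities of Riemannian distance functions," arXiv:2606.24397, 2026.

[13] A. Petrunin and S. Zamora Barrera, "Moon in a puddle and the four-vertex theorem," arXiv:2107.08455, 2021.

[14] K. J. Falconer, *The Geometry of Fractal Sets*. Cambridge University Press, 1985.

[15] W. Blaschke, *Kreis und Kugel*. Veit, 1916.
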